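# A few observations determine the high moments of the supremum of a Vapnik–Červonenkis type class of U-statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a countable class of functions of $n$ independent random variables, each a sum of terms depending on at most $k$ of them. Suppose its uniform covering numbers, relative to an envelope in $L_q$, are at most $D\varepsilon^{-L}$, where $q\ge\max(1,\log D+L\log n)$. We show that the $L_q$-norm of the supremum is attained, up to a factor depending only on $k$ and a small explicit remainder, by a rule that selects a member of the class after seeing only $L+k$ of the variables. As a consequence, Adamczak's inequality for bounded canonical kernels holds uniformly over such classes once the entropy is added to the moment order. For lower moments, including the expectation, the class-by-class statement is false. For these we find the exact worst-case order for bounded kernels with a given variance bound.

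## 1. The problem, its motivation and the earlier methods

**The problem.** Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates. A function $G(\xi)$ has *degree at most $k$* if it is a finite sum of integrable functions, each depending on at most $k$ coordinates. Its values may lie in a separable Banach space with norm $|\cdot|$. For a class $\mathcal G$ of such functions we want to find the size of $\sup_{G\in\mathcal G}|G|$ up to a constant factor. Throughout, $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line.

The basic examples come from i.i.d. variables with law $\mu$ on a space $X$ and a kernel $f$ on $X^k$:
$$U_n(f)=\sum_{i_1,\dots,i_k\ \mathrm{distinct}}f(\xi_{i_1},\dots,\xi_{i_k}),\qquad J_n(f)=\int' f\,d\Big(\sum_{i=1}^n\delta_{\xi_i}-n\mu\Big)^{\otimes k}.$$
In $J_n$ the measure $\mu$ is non-atomic and the diagonals are omitted. A kernel is *canonical* if its $\mu$-integral in each single variable vanishes identically, and then $J_n(f)=U_n(f)$. We write $\pi f$ for the canonical kernel obtained by centring $f$ in every variable.

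**Definition.** Let $D,L\ge1$. A countable class of measurable functions of norm at most 1 is a *$(D,L)$-class* if, for every probability measure $\nu$ and every $0<\varepsilon\le1$, it contains an $\varepsilon$-net for the $L_1(\nu)$-distance with at most $D\varepsilon^{-L}$ elements.

These are the classes with polynomially increasing covering numbers of Major [12]. They include the countable Vapnik–Červonenkis (VC) subgraph classes bounded by 1.

**Motivation.** Major [12, 13] treated $k=1$ for bounded functions of arbitrarily small variance. One of his reasons was the same question for multiple integrals, which arises in non-parametric maximum likelihood estimation [15]. We treat every $k$.

**The finite and the Gaussian version.** If $\mathcal G$ has at most $e^q$ members, then
$$\sup_G\|G\|_q\le\big\|\sup_G|G|\big\|_q\le e\sup_G\|G\|_q. \tag{1.1}$$
For Gaussian polynomials, chaining extends such a comparison to infinite classes with polynomial covering numbers, up to a small remainder. In our problem this fails, because a function that is almost always zero may be large at the observed points. Major's theorem [12] bounds this effect for $k=1$ by a quantity of order $L$. For $k\ge2$ one observation enters about $n^{k-1}$ terms, and their cancellation has to be preserved.

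**Earlier results for $k\ge2$.** The theory of U-processes goes back to Nolan and Pollard [17] and Arcones and Giné [2]. Estimates that exploit a small variance $\sigma^2$ were proved by Major [14], who needs $n\sigma^2\ge CL^{3/2}\log(2/\sigma)$, by Giné and Mason [8], and by Chen and Kato [4]. See [18] for a recent refinement at order two, and [16] for non-degenerate kernels of growing order.

For a single kernel, the inequalities of Giné, Latała and Zinn [7] and Adamczak [1] are much more precise, since they use operator norms and conditional variances. The Banach space version in [1] applies to suprema, but it contains expected suprema that remain to be estimated.

## 2. The Main theorem

For $S\subset[n]=\{1,\dots,n\}$ put $\xi_S=(\xi_i)_{i\in S}$, and let $E_S$ denote integration over $\xi_S$.

**Main theorem.** *Let $n\ge2$, $1\le k\le n$, and let $\xi_1,\dots,\xi_n$ be independent. Let $\mathcal G$ be a countable class of functions of degree at most $k$. Let $H>0$ be a measurable function such that $\{G/H:G\in\mathcal G\}$ is a $(D,L)$-class. Assume that*
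$$q\ge\max(1,\ \log D+L\log n),\qquad \|H\|_q<\infty .$$
*Put $\eta_q=n^{-k}e^{-q/L}\|H\|_q$ and*
$$\Theta_q=\max_{|S|\le L+k}\Big(E\sup_{G}E\big(|G|^q\mid\xi_S\big)\Big)^{1/q},\qquad
\Delta_q=\max_{|S|\le L+k}\Big(E\sup_{G}E\big(|G-E_SG|^q\mid\xi_S\big)\Big)^{1/q}.$$

*(a) We have*
$$\Theta_q\le\big\|\sup_{G\in\mathcal G}|G|\big\|_q\le C\,\Theta_q+\eta_q .$$

*(b) There is a non-random map $G\mapsto G^\circ\in\mathcal G$ with at most $e^{Cq}$ values such that*
$$\big\|\sup_{G\in\mathcal G}|G-G^\circ|\big\|_q\le C\Delta_q+\eta_q .$$

The middle term of (a) is the supremum of $\|\hat G(\xi)\|_q$ over all rules that choose $\hat G\in\mathcal G$ from the whole sample. The number $\Theta_q$ is the same supremum over rules that see only a prescribed set of at most $L+k$ observations. Thus (a) is a two-sided estimate for each individual class, distribution and norm.

The remainder is harmless in the basic examples. For a $(D,L)$-class of kernels we may take $G=U_n(f)$ and $H=n^k$, and then $\eta_q\le1/n$.

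For a countable VC subgraph class of symmetric canonical kernels with $F=\sup_f|f|$ finite and in $L_q$, the remainder can be omitted. Indeed, for $\gamma>0$ the functions $f/(F+\gamma)$ form a VC subgraph class of the same index, so $H=U_n(F+\gamma)$ is admissible with $D,L$ depending only on that index. This gives $\eta_q\le\|F\|_q+\gamma$, while the choice $S=[k]$ shows that $\|F\|_q\le\Theta_q$. Now let $\gamma\to0$.

**Examples that explain the conditions.** Let the $\xi_i$ be uniform on $N$ points, and let $N\to\infty$ with $n$ and $q$ fixed. Following [12], let $G$ count the observations in a set of at most $L$ points, where $L\le n$ is an integer. Here $H=n$ and $D=e^L$. The supremum is at least $L$, while a rule that sees $s$ observations achieves at most $s+o(1)$. For the functions $1\{\xi_1=a_1,\dots,\xi_k=a_k\}$ the supremum is 1, while fewer than $k$ observations achieve $o(1)$. So $L+k$ has the right order.

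The restriction on $q$ is also needed. Take $k=1$, $H=n$ and $G_j=n^{-1/4}\sum_i r_j(\xi_i)$ for $j\le n^{L/4}$, where the $r_j(\xi_i)$ are independent random signs. Here $D=2^L$. For fixed $L$ and large $n$ the supremum has order $n^{1/4}\sqrt{L\log n}$, whereas $\Theta_q\le Cn^{1/4}\sqrt q$.

## 3. The role of the Main theorem, and the concentration point

In $\Theta_q$ the supremum stands outside the integration over all but $L+k$ variables. Hence moment inequalities for single functions become inequalities for the class.

Let $0\le j<k$, and let $\mathcal J$ be a partition of $\{j+1,\dots,k\}$. For a class $\mathcal F$ of symmetric kernels put
$$\|\mathcal F\|_{\mathcal J}=\sup\Big\{\int f(x,y)\prod_{J\in\mathcal J}\varphi_J(y_J)\,\mu^{k-j}(dy):\ f\in\mathcal F,\ x\in X^j,\ \|\varphi_J\|_2\le1\Big\}.$$

**Corollary 3.1.** *Let the $\xi_i$ be i.i.d. on a Polish space, let $n\ge\max(2,k)$, and let $\mathcal F$ be a $(D,L)$-class of real symmetric canonical kernels. Let $t\ge2$ and $q=t+\log D+L\log n$. With probability at least $1-e^{-t}$,*
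$$\sup_{f\in\mathcal F}|U_n(f)|\le C\Big(q^k+\sum_{j=0}^{k-1}\sum_{\mathcal J}n^{(k-j)/2}q^{\,j+|\mathcal J|/2}\|\mathcal F\|_{\mathcal J}\Big). \tag{3.1}$$

For example, let $k=2$, let $\mu$ have a bounded density on $\mathbb R^d$, and take the canonical projections of a VC class of bounded symmetric kernels supported on $|x-y|\le h$. If $n^{-2}\le h^d\le n^{-1}$, then (3.1) has order $nh^{d/2}$ up to logarithms. The next theorem shows that no bound in terms of $n,\sigma,D,L$ alone can go below order $\sqrt n$.

We now turn to all moments, including the expectation, which plays the role of the concentration point of [13]. For $p\ge1$ and $0<\sigma\le1$ put $\ell=\log(e/\sigma)$ and
$$V=p+\log D+L\ell,\quad W=p+\log D+L+\log n,\quad \Lambda=\log\Big(e+\frac V{n\sigma^2}\Big),\quad m=\frac V\Lambda .$$
Write $\bar x=\min(x,n)$, and define
$$\Psi(p)=\sigma\,(n\bar V)^{k/2}+\bar m\,(n\bar W)^{(k-1)/2}.$$

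**Theorem 3.2.** *Let $n\ge k\ge1$, let the $\xi_i$ be i.i.d. with law $\mu$, and let $\mathcal F$ be a $(D,L)$-class of real kernels with $\int f^2d\mu^k\le\sigma^2$. For every $p\ge1$,*
$$\big\|\sup_{f\in\mathcal F}|U_n(\pi f)|\big\|_p\le C\,\Psi(p).$$
*If $\mu$ is non-atomic, the same bound holds for $J_n(f)$. Conversely, for all $n\ge k$, $D,L,p\ge1$ and $0<\sigma\le1$ there are a non-atomic $\mu$ and such a class, consisting of symmetric canonical kernels, for which the left side is at least $c\,\Psi(p)$.*

In this notation, the bound of [4] for the expectation has the form $\sigma(nV)^{k/2}+n^{(k-1)/2}V^k$. Theorem 3.2 lowers the power of $L$ in the second term from $k$ to $(k+1)/2$, and it identifies all logarithmic factors. The range $n\sigma^2\ge V$ needs only standard chaining, so the substance of the theorem lies below that range.

## 4. The ideas behind the proofs

We first approximate $G$ by an element $g_0$ of a fine non-random net. The approximation fails on some sets of at most $k$ observations, but typically only $O(L)$ of these sets can be pairwise disjoint. We freeze the observations in a maximal disjoint family and call them the first layer.

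Next we choose $g_1$ from a net that depends on the frozen observations, and we repeat the procedure. A set of at most $k$ indices either misses one of the first $k$ layers or is completely frozen. In both cases one of $g_0,\dots,g_k$ is accurate on it. So $G$ is nearly a patchwork of $k+1$ members of the class. Given the frozen observations, there are few patchworks, and a union bound applies.

The first step is Major's argument for $k=1$ [12, 13]. Maximal disjoint families are a classical tool for upper tails [6, 9], and the union bound over small subsamples comes from sample compression [11]. Lemma 5.1 uses a large ghost sample, as in [10], and its second part is a version of Theorem 1A of [12].

For Theorem 3.2 we remove the observations on which a kernel has a large conditional variance. The rest is handled by chaining. The removed observations contribute as much as $m$ processes of order $k-1$.

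## 5. Proof of the Main theorem

We use two simple facts. First, a subclass of a $(D,L)$-class is a $(2^LD,L)$-class. Second, call a map $\Phi$ *$K$-regular*, where $K\ge1$, if for each probability measure $\nu$ there is a probability measure $\nu'$ with
$$\|\Phi f-\Phi f'\|_{L_1(\nu)}\le K\|f-f'\|_{L_1(\nu')}\quad\text{for all }f,f'.$$
A $K$-regular image of a $(D,L)$-class, if bounded by 1, is a $(K^LD,L)$-class. Integrating or fixing variables is 1-regular. Composition with a Lipschitz function multiplies $K$ by the Lipschitz constant. For a product of two maps bounded by 1 the constants add.

**Lemma 5.1.** *Let $\zeta_1,\dots,\zeta_u$ be independent, let $Q$ be the average of their laws, and let $\mathcal H$ be a $(D,L)$-class with values in $[0,1]$. For an integer $M\ge8$ and $0<\varepsilon\le1$,*
$$E\exp\sup_{h\in\mathcal H}\Big(\frac{\log M}2\sum_ih(\zeta_i)-uM\,Qh\Big)\le D\varepsilon^{-L}M^{uM\varepsilon}. \tag{5.1}$$
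*If $Qh\le\alpha\le2^{-8}$ for all $h$, then*
$$P\big(\exists h:\ h(\zeta_1)=\dots=h(\zeta_u)=1\big)\le D\alpha^{u/8-L}. \tag{5.2}$$

*Proof.* Let $\zeta_{il}$, $l\le M$, be independent copies of $\zeta_i$, and let the $l_i$ be independent and uniform on $[M]$. Put
$$Y_h=\log M\sum_ih(\zeta_{il_i})-\sum_{i,l}h(\zeta_{il}).$$
Since $M^x\le1+Mx$ on $[0,1]$, the average of $e^{Y_h}$ over the $l_i$ is at most 1. Take an $\varepsilon$-net for the empirical measure of the $uM$ points. Replacing $h$ by its net point changes $Y_h$ by at most $uM\varepsilon\log M$. So $E\sup_he^{Y_h}$ is at most the right side of (5.1).

By exchangeability we may put all $l_i=1$. Jensen's inequality in the copies with $l\ge2$, together with $\log M-1\ge\frac12\log M$, gives (5.1).

For (5.2) take $\varepsilon=\alpha$ and $M=\lfloor1/(8\alpha)\rfloor\ge\alpha^{-1/2}$. Markov's inequality bounds the probability by $D\alpha^{-L}M^{u/8-u/2}e^{u/8}\le D\alpha^{-L}M^{-u/4}$. ∎

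### The nets

Put
$$\kappa=e^{-q/L},\qquad\delta=\kappa^{4k+1},\qquad\rho=\kappa^{38k+1}.$$
Then $\kappa\le1/n\le1/2$ and $D\le\kappa^{-L}=e^q$. The family $\mathcal B$ of subsets of $[n]$ with at most $k$ elements satisfies $|\mathcal B|\le(n+1)^k\le\kappa^{-2k}$. Almost surely, all $G\in\mathcal G$ have the Hoeffding decomposition
$$G=\sum_{B\in\mathcal B}G_B,\qquad G_B=\sum_{B'\subset B}(-1)^{|B\setminus B'|}E(G\mid\xi_{B'}).$$
Here $E_TG_B=0$ if $T$ meets $B$, and $E_TG_B=G_B$ otherwise.

Conditional expectations are understood as integrals over the remaining coordinates. Define
$$r_{G,G'}(B,x)=\frac{E(|G-G'|\mid\xi_B=x)}{E(H\mid\xi_B=x)},$$
with value 0 where the denominator is infinite. This is the integral of $|G-G'|/H$ against a measure of mass at most 1 that does not depend on $G,G'$. Hence, for any measure $\nu$ of mass at most 1 on the pairs $(B,x)$, the class $\mathcal G$ has $\varepsilon$-nets of size at most $D\varepsilon^{-L}$ for the pseudometric $\int r_{G,G'}\,d\nu$. This applies in particular to
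$$d_S(G,G')=\frac1{|\mathcal B|}\sum_{B\in\mathcal B}E\big(r_{G,G'}(B,\xi_B)\mid\xi_S\big).$$

Let $N=\lfloor D\rho^{-L}\rfloor\le e^{Cq}$. Enumerate $\mathcal G^N$, and let $(g_{S,1},\dots,g_{S,N})$ be the first tuple that is a $\rho$-net for $d_S$. It is a measurable function of $\xi_S$. Let $G^\circ$ be the first $g_{\emptyset,e}$ with $d_\emptyset(G,g_{\emptyset,e})\le\rho$. This map is non-random.

### The patterns

A non-empty set $T$ is *bad for $(S,G,g)$* if $T=B\setminus S$ for some $B\in\mathcal B$ with $r_{G,g}(B,\xi_B)>\delta$.

A *pattern* $\mathsf P$ consists of numbers $e_0,\dots,e_k\in[N]$ and possibly empty families $M_0,\dots,M_{k-1}$ of non-empty sets from $\mathcal B$, all these sets being pairwise disjoint. Its *layers* are $R_j=\bigcup M_j$. Put
$$S_j=R_0\cup\dots\cup R_{j-1},\qquad g_j=g_{S_j,e_j}\qquad(0\le j\le k).$$
The *size* of the pattern is $s=|S_k|$. The families are determined by listing each element of $S_k$ together with its layer and the least element of its set. So there are at most $N^{k+1}n^{3s}\le e^{Cq}\kappa^{-3s}$ patterns of size $s$.

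Let $A_{\mathsf P}$ be the following event: for every $j<k$ there is $G\in\mathcal G$ such that $d_{S_j}(G,g_j)\le\rho$ and all sets of $M_j$ are bad for $(S_j,G,g_j)$. It depends only on $\xi_{S_k}$.

For $B\in\mathcal B$ let $j(B)$ be the least $j<k$ with $B\cap R_j=\emptyset$. If there is no such $j$, put $j(B)=k$. In that case $B\subset S_k$, because $|B|\le k$. Define the patchwork
$$G_{\mathsf P}=\sum_{B\in\mathcal B}(g_{j(B)})_B .$$
Here and below, operators are first applied to a fixed member of $\mathcal G$, and the random $g_j$ is substituted afterwards.

**Lemma 5.2.** *There is a random variable $Y$ with $\|Y\|_q\le\eta_q$ such that almost surely*
$$\sup_G|G-G^\circ|\le Y+\max_{\mathsf P}1_{A_{\mathsf P}}|G_{\mathsf P}-g_0| .$$

*Proof.* Fix $\xi$ and $G$, and start with $S_0=\emptyset$. Given $S_j$, let $g_j$ be the first element of its net with $d_{S_j}(G,g_j)\le\rho$. If $j<k$, let $M_j$ be a maximal disjoint family of sets that are bad for $(S_j,G,g_j)$. The resulting pattern has $g_0=G^\circ$, and $A_{\mathsf P}$ occurs.

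Let $B'\subset B\in\mathcal B$ and $j=j(B)$. We claim that $r_{G,g_j}(B',\xi_{B'})\le\delta$. If $B'\subset S_j$, this quantity is at most $|\mathcal B|\rho\le\delta$. Otherwise $j<k$, and $B'\setminus S_j$ is non-empty and disjoint from $R_j$. By maximality it is not bad, which proves the claim.

It follows that
$$|G-G_{\mathsf P}|\le Y:=\delta\sum_{B\in\mathcal B}\sum_{B'\subset B}E(H\mid\xi_{B'}).$$
Finally, $\|Y\|_q\le\delta2^k|\mathcal B|\,\|H\|_q\le\kappa^{k+1}\|H\|_q\le\eta_q$. ∎

**Lemma 5.3.** *If $\mathsf P$ has size $s$ and $|S'|\le L+k$, then $P(A_{\mathsf P}\mid\xi_{S'})\le e^{Cq}\kappa^{4s}$.*

*Proof.* Let $A_j$ be the $j$-th requirement in $A_{\mathsf P}$, imposed only on those sets of $M_j$ that miss $S'$. Their number $u$ is at least $|R_j|/k-L-k$. The event $A_j$ depends only on $\xi_{S_{j+1}}$.

Condition on $\xi_{S_j\cup S'}$. For these $u$ sets $T$ the variables $\zeta_T=(T,\xi_T)$ are independent. For each $G$ with $d_{S_j}(G,g_j)\le\rho$ put
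$$h_G(T,\xi_T)=\min\Big(1,\ \delta^{-1}\sum_{B\in\mathcal B:\ B\setminus S_j=T}r_{G,g_j}(B,\xi_B)\Big).$$
This equals 1 if $T$ is bad, and its conditional mean is at most $\delta^{-1}|\mathcal B|\rho\le\kappa^{32k}$.

The triangle inequality gives $|h_G-h_{G'}|\le\delta^{-1}\sum_Br_{G,G'}$, with the same range of summation. So the $h_G$ form a $(D',L)$-class with $D'=(2|\mathcal B|/\delta)^LD\le e^{Cq}$. By (5.2),
$$P(A_j\mid\xi_{S_j\cup S'})\le D'\kappa^{4ku-32kL}\le e^{Cq}\kappa^{4|R_j|}.$$
This also holds when $u=0$. Take conditional expectations successively for $j=k-1,\dots,0$. ∎

### Completion of the proof

Fix a pattern of size $s$ and write $S=S_k$. Cut each layer into as few pieces as possible, each with at most $\lceil L/k\rceil$ elements. There are at most $ks/L+k$ pieces.

Let $\Pi$ be a non-empty family of at most $k$ pieces, and let $S_\Pi$ be their union. Then $|S_\Pi|\le L+k$, and there are at most $C(1+s/L)^k$ such families. The operator
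$$Q_\Pi=E_{S\setminus S_\Pi}\prod_{T\in\Pi}(I-E_T)$$
retains exactly those components $G_B$ for which $\Pi$ is the family of pieces met by $B$. The index $j(B)$ depends only on this family, and it is 0 if $B$ misses $S$. Therefore
$$G_{\mathsf P}-g_0=\sum_{\Pi}\big(Q_\Pi g_{j(\Pi)}-Q_\Pi g_0\big). \tag{5.3}$$

Since $\sum_{\Pi'\subset\Pi}(-1)^{|\Pi'|}=0$, we can write
$$Q_\Pi G=\sum_{\Pi'\subset\Pi}(-1)^{|\Pi'|}E_{S\setminus S_\Pi}E_{S_{\Pi'}}(G-E_{S_\Pi}G).$$
Put $Z_\Pi=\sup_GE(|G-E_{S_\Pi}G|^q\mid\xi_{S_\Pi})$, so that $EZ_\Pi\le\Delta_q^q$. The inequalities of Minkowski and Jensen give, for all $G$,
$$E(|Q_\Pi G|^q\mid\xi_S)^{1/q}\le Y_\Pi:=\sum_{\Pi'\subset\Pi}(E_{S_{\Pi'}}Z_\Pi)^{1/q}.$$
The variable $Y_\Pi$ depends only on $\xi_{S_\Pi}$, and $\|Y_\Pi\|_q\le2^k\Delta_q$.

Both $g_j$ and $A_{\mathsf P}$ are determined by $\xi_S$. Lemma 5.3 with $S'=S_\Pi$ thus yields
$$E\,1_{A_{\mathsf P}}|Q_\Pi g_j|^q\le E\big[P(A_{\mathsf P}\mid\xi_{S_\Pi})\,Y_\Pi^q\big]\le\kappa^{4s}(C\Delta_q)^q .$$
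Apply Minkowski's inequality in (5.3), and then sum the $q$-th powers over all patterns:
$$E\max_{\mathsf P}1_{A_{\mathsf P}}|G_{\mathsf P}-g_0|^q\le(C\Delta_q)^q\sum_{s\ge0}\kappa^{s}(1+s/L)^{kq}.$$
Here $\kappa^{s/2}(1+s/L)^{kq}=\big(e^{-s/(2L)}(1+s/L)^k\big)^q\le C^q$, and $\sum_s\kappa^{s/2}\le4$. Together with Lemma 5.2 this proves (b).

The lower bound in (a) is immediate. The choice $S=\emptyset$ gives $\sup_G\|G\|_q\le\Theta_q$. Since $E_SG$ is independent of $\xi_S$, it follows that $\Delta_q\le2\Theta_q$. As in (1.1), $\|\sup_G|G^\circ|\|_q\le e^C\Theta_q$. So (b) implies the upper bound in (a). ∎

## 6. Proof of Corollary 3.1

Let $X_i^a$, $a\in[k]$, $i\in[n]$, be i.i.d. with law $\mu$. We recall a standard decoupling argument (see [5]).

Colour the indices in $[n]$ independently and uniformly with $k$ colours. Then $U_n(f)$ is $k^k$ times the average, over colourings, of the sum over those tuples whose $a$-th index has colour $a$ for every $a$. If the kernels are canonical, Jensen's inequality lets us enlarge each colour class to $n$ points. Hence
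$$\big\|\sup_f|U_n(f)|\big\|_q\le k^k\Big\|\sup_f\Big|\sum_{i\in[n]^k}f(X^1_{i_1},\dots,X^k_{i_k})\Big|\Big\|_q . \tag{6.1}$$

Adamczak's inequality [1, Theorem 6] gives the following for one symmetric canonical kernel $f$ bounded by 1 and $q\ge2$: the $L_q$-norm of the decoupled sum in (6.1) is at most the right side of (3.1) with $\mathcal F=\{f\}$.

Apply the Main theorem with $G=U_n(f)$ and $H=n^k$. Given $\xi_S$ with $|S|\le L+k$, split $U_n(f)$ according to which indices lie in $S$. For each $0\le j\le k$ we obtain at most $CL^j$ U-statistics of order $k-j$ in the other observations, with canonical kernels $f(x,\cdot)$, $x\in X^j$. For $j=k$ these are numbers bounded by 1.

Apply (6.1) and Adamczak's inequality to the others, and use $L\le2q$. This bounds $\Theta_q$ by the right side of (3.1). Markov's inequality completes the proof. ∎

## 7. Proof of Theorem 3.2: the upper bound

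### Reductions

With independent random signs $\epsilon_i^a$ put
$$T(f)=\sum_{i\in[n]^k}\epsilon^1_{i_1}\cdots\epsilon^k_{i_k}f(X^1_{i_1},\dots,X^k_{i_k}).$$
By (6.1) and symmetrization in each sample, $\|\sup|U_n(\pi f)|\|_p\le(2k)^k\|\sup|T(f)|\|_p$.

By [15, Theorem 9.4], $J_n(f)=\sum_{I\subset[k]}c_IU_n(\pi f_I)$ with $|c_I|\le Cn^{(k-|I|)/2}$, where $f_I$ is $f$ with the variables outside $I$ integrated out. The $f_I$ satisfy our hypotheses, and $|f_\emptyset|\le\sigma$. Since $\bar V,\bar W\ge1$, the bound for $J_n$ follows from the bounds for U-statistics of orders at most $k$.

We have $\Psi(xp)\le x^k\Psi(p)$ for $x\ge1$. It therefore suffices to prove that, for all $p\ge1$,
$$P\big(\sup_f|T(f)|>C\Psi(p)\big)\le Ce^{-p}.$$
Every random estimate below holds simultaneously for all $f$ outside an event of probability $Ce^{-p}$.

We need some relations between the parameters. The definition of $\Lambda$ gives $2\log(1/\sigma)\le\Lambda+\log(n/\bar m)$. Since $V\le W+L\log(1/\sigma)$, we get $m\le W(2+\log(n/\bar m))$, and hence
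$$\bar m^2\le3n\bar W. \tag{7.1}$$
If $m\ge n$, then $\Psi\ge cn^k$ and there is nothing to prove. So assume $m<n$. Then $e^\Lambda\le(e+\Lambda)/\sigma^2$, which gives $\Lambda\le C\ell$. Together with $V\le\ell W$ this yields
$$V\le C\ell m,\qquad V\le C\ell\bar W. \tag{7.2}$$
Finally, whether or not $m<n$,
$$n\sigma^2\le V\quad\text{implies}\quad\log n\le3V\ \text{ and }\ W\le4V. \tag{7.3}$$

### Two tools

For an array $b\in[-1,1]^{[n]^j}$, $1\le j\le k$, let $\|b\|$ be its root mean square, and let $T(b)$ be its sum weighted by products of signs, as above.

**Lemma 7.1.** *Let $t\ge1$, and consider a $(D,L)$-class of arrays. With probability at least $1-e^{-t}$,*
$$|T(b)|\le Cu\big(n(t+\log D+L\log(e/u))\big)^{j/2}$$
*for all $b$ in the class and all $u\in(0,1]$ with $u\ge\|b\|$.*

*Proof.* There are $2^{-r}$-nets $\mathcal A_r$ for $\|\cdot\|$ with $|\mathcal A_r|\le D(2\cdot4^r)^L$. Bonami's inequality [3] gives $P(|T(b)|>C\|b\|(nx)^{j/2})\le e^{-x}$ for any fixed array and $x\ge1$. Apply it with $x=t+2\log D+CL(r+1)$ to all members of $\mathcal A_r$ and of $\mathcal A_{r+1}-\mathcal A_r$, for $r\ge0$. The exceptional probabilities sum to at most $e^{-t}$. Now chain, starting from the level $r$ with $2^{-r-1}<u\le2^{-r}$. ∎

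Write $X^a=(X_i^a)_{i\le n}$. Suppose that $f\mapsto g_f$ is $(3/\sigma)^C$-regular and determined by $X^1,\dots,X^{a-1}$, where $g_f:X\to[0,1]$. Fix $\lambda\ge8$. Inequality (5.1) with $M=\lceil\lambda\rceil$ and $\varepsilon=\sigma^2$ gives
$$\sum_ig_f(X_i^a)\le C\Big(\lambda n(\mu g_f+\sigma^2)+\frac V{\log\lambda}\Big). \tag{7.4}$$
If $n\sigma^2\le V$, then by (7.3) the exceptional probability may be taken to be $e^{-p}/n$.

Let $\nu_a$ be the product of the empirical measures of $X^1,\dots,X^a$ and of $\mu^{k-a}$. If $n\sigma^2\ge V$, then $k$ applications of (7.4) with $\lambda=8$ to the partial integrals of $f^2$ give $\nu_k(f^2)\le C\sigma^2$. Lemma 7.1 then gives $|T(f)|\le C\sigma(nV)^{k/2}$, and $V\le n$. From now on we assume $n\sigma^2<V$.

### Removing the heavy observations

We choose thresholds $\tau_0,\dots,\tau_k$ according to two cases.

* **Case 1:** $n\sigma^2\ge\sigma V$. All $\tau_a$ equal $\tau=n\sigma^2/V$. In this case $V/n\le\sigma\le\tau$.
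* **Case 2:** $n\sigma^2<\sigma V$. Put $\tau_a=\sigma^{1-a/(k+1)}$.

In both cases $\sigma\le\tau_0\le\dots\le\tau_k\le1$ and $n\sigma^2\le\tau_0V$.

Put $f_0=f$. For $a=1,\dots,k$, let $w_a(x_a)$ be the integral of $f_{a-1}^2$ with respect to $\nu_{a-1}$ in all variables except $x_a$, and put
$$h_a=\min\big(1,(w_a/\tau_a-1)_+\big),\qquad f_a=f_{a-1}\cdot(1-h_a(x_a)).$$
These functions are determined by $X^1,\dots,X^{a-1}$ and depend on $f$ in a $(3/\sigma)^C$-regular way.

The function $w_a(1-h_a)^2/(2\tau_a)$ takes values in $[0,1]$. Applying (7.4) to it with $\lambda=8$, we obtain by induction
$$n\mu w_a=n\nu_{a-1}(f_{a-1}^2)\le C\tau_{a-1}V,\qquad n\nu_a(f_a^2)\le C\tau_aV. \tag{7.5}$$
Lemma 7.1, with $u=\min(1,(C\tau_kV/n)^{1/2})\ge\sigma$, now gives
$$|T(f_k)|\le C\tau_k^{1/2}V(nV)^{(k-1)/2}.$$
In Case 1 the right side equals $C\sigma(nV)^{k/2}$, and $V\le n$. In Case 2, by (7.2), it is at most $C\sigma^{1/(2k+2)}\ell^{(k+1)/2}m(n\bar W)^{(k-1)/2}$. In both cases $|T(f_k)|\le C\Psi$.

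Next put $s_a=\sum_ih_a(X_i^a)$. Since $h_a\le w_a/\tau_a$, we have $n\mu h_a\le CV\tau_{a-1}/\tau_a$. Apply (7.4) with $\lambda=8$ in Case 1 and with $\lambda=8\sigma^{-1/(2k+2)}$ in Case 2. We get
$$s_a\le CV\ \text{ in Case 1},\qquad s_a\le CV/\ell\le Cm\ \text{ in Case 2}. \tag{7.6}$$

### The contribution of the heavy observations

For $\emptyset\ne I\subset[k]$ and $i\in[n]^I$, fix the indices in $I$ at $i$. Let $T_{I,i}(f)$ be the signed sum of the values of $f$ over the other indices, and let $u_{I,i}$ be the root mean square of these values. Lemma 7.1 with $t=p+k\log n$, together with the trivial bound $n^{k-|I|}$, gives
$$|T_{I,i}(f)|\le Cu_{I,i}^{2/3}(nW)^{(k-|I|)/2},\qquad|T_{I,i}(f)|\le C(n\bar W)^{(k-|I|)/2}. \tag{7.7}$$
For $I=[k]$ both bounds are trivial. Expanding $f_k=f\prod_a(1-h_a)$, we obtain
$$|T(f)-T(f_k)|\le\sum_{I\ne\emptyset}\ \sum_{i\in[n]^I}|T_{I,i}(f)|\prod_{a\in I}h_a(X^a_{i_a}).$$

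In Case 2, a set with $|I|=r$ contributes at most $Cm^r(n\bar W)^{(k-r)/2}$. By (7.1) this is at most $C\Psi$, and the case is finished.

In Case 1 we have $W\le4\bar W$ and $V^2/(nW)\le\sigma\ell$. A set with $|I|=r\ge2$ contributes at most
$$CV^r(nW)^{(k-r)/2}\le C\ell(\sigma\ell)^{(r-1)/2}m(nW)^{(k-1)/2}\le C\Psi .$$

It remains to treat $I=\{a\}$ in Case 1. For $b\ge a$ let $v_b(x_a)$ be the integral of $f^2$ with respect to $\nu_b$ in all variables except $x_a$. By (7.6),
$$v_a\le w_a+\frac2n\sum_{b<a}s_b\le w_a+CV/n .$$
For $b>a$ apply (7.4), with $\lambda=8$, to the sample $X^b$, once for each $i\le n$. This gives $v_b(X_i^a)\le C(v_{b-1}(X_i^a)+V/n)$. Therefore
$$u_{\{a\},i}^2=v_k(X_i^a)\le C\big(w_a(X_i^a)+\tau\big).$$

Since $w_a\ge\tau$ wherever $h_a>0$, by (7.7) it suffices to show that $\sum_i(h_aw_a^{1/3})(X_i^a)\le Cm$. By (7.5),
$$n\mu(h_aw_a^{1/3})\le\tau^{-2/3}n\mu w_a\le C\tau^{1/3}V.$$
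Hence (7.4) with $\lambda=8\tau^{-1/6}$ bounds the sum by $CV/\log(e/\tau)\le Cm$. ∎

## 8. Proof of Theorem 3.2: the lower bound

### Reductions

We show first that it suffices to construct, for all $n\ge1$, a $(1,L)$-class with second moments at most $\sigma^2$ and $\|\sup|T(f)|\|_p\ge c\Psi(p)$.

To pass from $T$ to $U_n$, attach to each point an independent uniform label in $[k]$, a random sign, and a non-atomic coordinate. Multiply $f(x_1,\dots,x_k)$ by the $k$ signs and by the indicator that $x_a$ has label $a$ for every $a$, and then symmetrize. This operation is 1-regular and produces canonical kernels.

Given the labels, the resulting U-statistic is $T(f)$ with the label counts as sample sizes. With probability at least $c$, all counts are at least $\lceil n/(2k)\rceil$. By Jensen's inequality we may discard the surplus points. Replacing $n$ by $\lceil n/(2k)\rceil$ changes $\Psi$ only by a bounded factor.

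To pass from $D=1$ to general $D$, let $Z$ be the supremum in an example with $D=1$ and moment order $p'$. The upper bound for $\|Z\|_{2p'}$ and the Paley–Zygmund inequality give $P(Z\ge c\Psi_{D=1}(p'))\ge e^{-C_0p'}$.

Take $p'=\max(1,(p+\log D)/C_0)$, and form the union of $\lfloor D\rfloor$ copies of the class, acting on different factors of a product space. This is a $(D,L)$-class, and the suprema of the copies are independent. Since $\Psi(p)=\Psi_{D=1}(p+\log D)$, their maximum is at least $c\Psi(p)$ with probability at least $ce^{-p}$, as required. From now on $D=1$.

### Two elementary estimates

A sum $R$ of $n$ random signs satisfies $P(R\ge c\sqrt{nx})\ge e^{-Cx}$ for $1\le x\le n$. To see this, split the signs into $\lfloor x\rfloor$ nearly equal groups. Hence, for independent copies $R_{j,a}$ and $r\le k$,
$$\Big\|\max_{j\le M}\prod_{a\le r}|R_{j,a}|\Big\|_p\ge c\big(n\min(n,p+\log M)\big)^{r/2}. \tag{8.1}$$

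Next, let $u\in[n]$. By splitting $n$ observations into $u$ groups, we see that a set of measure $\theta$ receives at least $u$ of them with probability at least
$$\big(\tfrac14\min(1,n\theta/u)\big)^u. \tag{8.2}$$
Given this event, the sum of their signs is at least $u$ with probability at least $2^{-u-1}$.

Below, $r_j$ and $r_{l,j}$ denote functions on $X$ that are independent random signs under $\mu$.

### The first term

The kernels $\frac\sigma{2e}r_j^{\otimes k}$, $j\le(e/\sigma)^L$, form a $(1,L)$-class, because their diameter is at most $\sigma/e$. By (8.1) they give the lower bound $c\sigma(n\bar V)^{k/2}$.

If $y=n\sigma^2/V\ge1$, then $m\le V\le n$ and $W\le V(4+\log y)$. The second term of $\Psi$ is then at most $Cy^{1/2}V(nV)^{(k-1)/2}=C\sigma(nV)^{k/2}$. So we may assume $n\sigma^2<V$.

### The second term when $p\ge L\ell$

Here $V\le2p$, and $W\le8p$ by (7.3). Take the single kernel $1_B(x_1)$ with $\mu(B)=\sigma^2$, and let $u=\lceil\bar m\rceil$. Since $\Lambda\le3V$, we have $u\le2V$ and $u\Lambda\le4V$. By (8.2) the signed count of $B$ is at least $u$ with probability at least $e^{-Cp}$, so its $L_p$-norm is at least $c\bar m$. The other $k-1$ factors of $T$ are independent of it, and (8.1) gives the required bound.

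### The second term when $p<L\ell$

Here $V\le2L\ell$. Put
$$L'=\min(\lfloor L\rfloor,n),\qquad b=n/L',\qquad J=\lceil e^2/\sigma^2\rceil,\qquad u=\max\big(1,\lfloor\bar m/(24L')\rfloor\big).$$
Then $L'u\ge c\bar m$. Moreover $b\le J^2$, since either $b=1$ or $b\le2n/L\le4\ell/\sigma^2$.

Divide $X$ into cells $B_{l,j}$, $l\le L'$, $j\le J$, of equal measure. Given functions $g_{l,j}$ bounded by 1, consider the kernels
$$\sum_{l\le L'}1_{B_{l,j_l}}(x_1)\,g_{l,j_l}(x_2,\dots,x_k), \tag{8.3}$$
where the $j_l$ are arbitrary and any of the terms may be omitted. Their second moments are at most $1/J\le\sigma^2$.

For any probability measure $\nu$, omitting the cells of mass at most $\varepsilon/L'$ under its first marginal costs at most $\varepsilon$. Fewer than $L'/\varepsilon$ cells remain, so the covering number is at most $(e/\varepsilon)^{L'}$. Consequently a union of at most $e^L$ such classes, multiplied by $e^{-2}$, is a $(1,L)$-class. For $\varepsilon>e^{-2}$ the zero kernel alone is a net.

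We claim that
$$K:=J\big(\tfrac18\min(1,b/(Ju))\big)^u\ge b^{1/4}/8. \tag{8.4}$$
For $u=1$ this follows from $b\le J^2$. For $u\ge2$ we have $L'=\lfloor L\rfloor$, $u\le\ell/(6\Lambda)$ and $Ju/b\le2e^{2+\Lambda}$. Hence $K\ge Je^{-6u\Lambda}\ge Je^{-\ell}\ge J^{1/2}\ge b^{1/4}$.

Let $N_{l,j}$ be the signed count of $B_{l,j}$ in the sample $X^1$. Fix $l$, and suppose that its $J$ cells are marked with probability $\beta$, independently of each other and of this sample and its signs. The events that two different cells receive at least $u$ points are negatively correlated, because one count is stochastically decreasing in the other. So (8.2) and the second moment method give
$$P(\text{some marked cell has }N_{l,j}\ge u)\ge c\min(1,K\beta). \tag{8.5}$$

We use (8.3) in two ways.

First, let all $g_{l,j}$ equal $r_s^{\otimes(k-1)}$, and take the union of these classes over $s\le e^L$. The supremum is a product of two independent factors. By (8.5) with $\beta=1$, and by (8.1), its $L_p$-norm is at least
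$$c\,\bar m\,\big(n\min(n,p+L)\big)^{(k-1)/2}.$$

Second, let $g_{l,j}=r_{l,j}^{\otimes(k-1)}$. The signed sums $\Gamma_{l,j}$ of these functions over $X^2,\dots,X^k$ are independent, and
$$\sup T=\sum_l\max_j(N_{l,j}\Gamma_{l,j})_+.$$
Mark a cell if $\Gamma_{l,j}\ge c_1(n\log(eb))^{(k-1)/2}$. For small $c_1$ this has probability $\beta\ge cb^{-1/4}$. By (8.4) and (8.5),
$$E\sup T\ge c\,\bar m\,\big(n\log(eb)\big)^{(k-1)/2}.$$

Finally, $\log n\le\log b+L$, so $\bar W\le2\min(n,p+L)+\log b$. One of the two classes therefore gives $c\,\bar m(n\bar W)^{(k-1)/2}$. ∎

## References

1. R. Adamczak, Moment inequalities for U-statistics. *Ann. Probab.* 34 (2006), 2288–2314.
2. M. Arcones, E. Giné, Limit theorems for U-processes. *Ann. Probab.* 21 (1993).
3. A. Bonami, Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20 (1970).
4. X. Chen, K. Kato, Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. *Probab. Theory Related Fields* 176 (2020); arXiv:1708.02705.
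5. V. de la Peña, E. Giné, *Decoupling: From Dependence to Independence.* Springer, 1999.
6. P. Erdős, P. Tetali, Representations of integers as the sum of $k$ terms. *Random Structures Algorithms* 1 (1990).
7. E. Giné, R. Latała, J. Zinn, Exponential and moment inequalities for U-statistics. *High Dimensional Probability II* (2000); arXiv:math/0003228.
8. E. Giné, D. Mason, On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* 35 (2007); arXiv:0708.2227.
9. S. Janson, A. Ruciński, The infamous upper tail. *Random Structures Algorithms* 20 (2002).
10. J. Komlós, J. Pach, G. Woeginger, Almost tight bounds for ε-nets. *Discrete Comput. Geom.* 7 (1992).
11. N. Littlestone, M. Warmuth, Relating data compression and learnability. Manuscript, 1986.
12. P. Major, Sharp estimate on the supremum of a class of sums of small i.i.d. random variables. *Stochastic Process. Appl.* 126 (2016); arXiv:1407.1224; and the lecture of the same title, 2015.
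13. P. Major, Sharp tail distribution estimates for the supremum of a class of sums of i.i.d. random variables. *Stochastic Process. Appl.* 126 (2016); preprint version arXiv:1407.1234.
14. P. Major, An estimate on the maximum of a nice class of stochastic integrals. arXiv:math/0310324.
15. P. Major, *On the Estimation of Multiple Random Integrals and U-Statistics.* Lecture Notes in Math. 2079, Springer, 2013.
16. S. Minsker, S. Yao, Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.
17. D. Nolan, D. Pollard, U-processes: rates of convergence. *Ann. Statist.* 15 (1987).
18. Y. Zhang, L. Liu, Z. Zhang, Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
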